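\documentclass[a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\Val}{\mathbf{Val}}
\newcommand{\aVal}{\mathbf{aVal}}
\newcommand{\cVal}{\mathbf{cVal}}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\reg}{\mathbf{reg}}
\newcommand{\opt}{\mathbf{opt}}
\newcommand{\cc}[1]{\ensuremath{\mathsf{#1}}}
\newcommand{\Sign}{\textnormal{\textsc{SparseSign}}}

\title{Sharper Bounds for Regret Minimization in Discounted-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hunter, P\'erez and Raskin placed the regret threshold problem for
discounted-sum games, against an unrestricted environment, in \cc{NP} for every
fixed discount factor. We show that it is in \cc{PTIME}. When the discount
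factor is given in binary, we use a recent polynomial-time solver for ordinary
discounted-sum games to compute the minimal regret, and a strategy achieving it,
up to an error $2^{-p}$ in time polynomial in the input size and $p$. The exact
problem is then in $\cc{PTIME}^{\cc{PosSLP}}$, which removes both levels of
nondeterminism from the best previous bound, and it is at least as hard as a
restricted sign problem for sparse polynomials. We also prove that the threshold
problem is \cc{PSPACE}-complete against positional strategies, and that its
non-strict version is \cc{EXPTIME}-hard against word strategies.
\end{abstract}

\section{Introduction}

In a discounted-sum game, a controller (Eve) and her environment (Adam) move a
token along the edges of a weighted graph. Eve receives the sum of the weights
traversed, the $i$-th weight being multiplied by $\lambda^i$ for a discount
factor $\lambda\in(0,1)$. If Adam need not be hostile, the worst-case payoff is
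a poor guide for her. She may instead compare her payoff with what she could
have obtained had she known his strategy. The largest possible difference is
the \emph{regret} of her strategy. The \emph{regret threshold problem} asks
whether she can keep it below a given bound, strictly or non-strictly.

\begin{example}[When to stop waiting]\label{ex:wait}
Let $\mu=\lambda^2$. At vertex $e$, Eve either pays $2$ and ends the game, or
waits by moving to a vertex of Adam. He then either ends the game at no cost, or
sends her back to $e$ at a cost of $4(1-\mu)/\lambda$. Suppose she waits $s$
times and then pays. She regrets $2\mu^s$ if waiting once more would have ended
the game for free. She regrets $2(1-\mu^s)$ if waiting was useless from the
start. The best choice has $\mu^s\approx1/2$, so $s$ is of order
$1/(1-\lambda)$. This can be exponential in the binary length of $\lambda$, and
an efficient algorithm cannot afford to unfold the game that far.
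\end{example}

\subparagraph{Previous works.}
Hunter, P\'erez and Raskin~\cite{hpr16} studied the problem for three classes of
strategies of Adam. Their main theorem states that, against all strategies and
for fixed $\lambda$, it is in \cc{NP}. They showed that Eve can minimize regret
by playing optimistically at first and pessimistically afterwards. Cadilhac,
P\'erez and van den Bogaard~\cite{cpv19} treated $\lambda$ given in binary.
Their algorithm guesses the times at which Eve changes behaviour, and then
quantifies universally over succinctly described plays. It runs in
$\cc{NP}^{\cc{coNP}}$ relative to an oracle for \cc{PosSLP} (positivity of an
integer given by an arithmetic circuit), hence in \cc{PSPACE}. To our knowledge
these are the best published bounds.

\subparagraph{Contributions.}
Our main result, Theorem~\ref{thm:main}, gives deterministic algorithms against
all strategies of Adam. For fixed $\lambda$, the regret value and an optimal
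strategy are computable in polynomial time. For binary $\lambda$, they are
computable in polynomial time up to an exponentially small error, and exactly
with an oracle for the sign of a sparse polynomial at $\lambda$. The two results
for binary $\lambda$ use the solver of~\cite{lxf26} for ordinary discounted-sum
games.

The key step is a two-sided estimate of the regret value, valid for
\emph{every} choice of switching times (Lemma~\ref{lem:sandwich}). It lets us
compute the switching times from the threshold instead of guessing them, and it
tolerates rounding errors. The one difficult quantity in the estimate is the
length of a longest path in an acyclic graph of polynomial size.

We also show that a numerical difficulty is inherent in the exact problem: a
special case of the sign problem, in which the degree may still be exponential,
reduces to it (Theorem~\ref{thm:sign}). We do not prove that this special case
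is as hard as the one our algorithm needs, and we leave open whether the exact
problem for binary $\lambda$ is in \cc{PTIME}.

Finally, we close complexity gaps left in~\cite{hpr16} for the other two classes
of strategies. Table~\ref{tab} lists the results. Our hardness proofs use
positive thresholds.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
Adam plays & $\lambda$ & Known~\cite{hpr16,cpv19} & This paper\\
\hline\hline
any strategy & fixed & \cc{NP} & \cc{PTIME} (Thm.~\ref{thm:main})\\
any strategy & binary & $\cc{NP}^{\cc{coNP}}$ with \cc{PosSLP} oracle &
 $\cc{PTIME}^{\cc{PosSLP}}$ (Thm.~\ref{thm:main})\\
\quad value up to $2^{-p}$, $p$ unary & binary & \cc{PSPACE} &
 \cc{PTIME} (Thm.~\ref{thm:main})\\
\hline
positional strategies & fixed & \cc{coNP}-hard, in \cc{PSPACE} &
 \cc{PSPACE}-c (Thm.~\ref{thm:pos})\\
positional strategies & binary & \cc{PSPACE}-hard, in \cc{EXPSPACE} &
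 \cc{PSPACE}-c (Thm.~\ref{thm:pos})\\
\hline
words (non-strict) & fixed, $1/k$ & \cc{PSPACE}-hard, in \cc{EXPTIME} &
 \cc{EXPTIME}-c (Thm.~\ref{thm:word})\\
\hline
\end{tabular}
\caption{Complexity of the regret threshold problem and, in the third row, of
approximation.}\label{tab}
\end{table}

\subparagraph{Other related works.}
From~\cite{hpr16} we take the characterization of regret by local deviations and
the test for zero regret. From~\cite{cpv19} we take strategies with one
switching time per vertex, the idea of cutting a play at those times, and the
fact that an optimal walk of prescribed length need iterate only one cycle. We
include proofs of these facts in the form we need, with a different argument for
the last one. Whether the sign of a sparse polynomial at a rational point can be
found in polynomial time is asked, already for three terms, by
Koiran~\cite{koiran} and in~\cite{cpv19}.

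\subparagraph{Structure of the paper.}
Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:any}, \ref{sec:pos}
and~\ref{sec:word} deal with arbitrary, positional and word strategies of Adam.
The appendix contains the proof of the lemma on walks and the three reductions.

\section{Preliminaries}\label{sec:prelim}

A \emph{game} consists of an arena $G=(V,V_\exists,E,w,v_I)$, with weights
$w:E\to\mathbb Q$ and initial vertex $v_I$, and a rational $\lambda\in(0,1)$.
Eve owns $V_\exists$ and Adam owns the other vertices. Every vertex has a
successor. We assume that Eve's vertices have at least two, since the others can
be handed to Adam. We write $n=|V|$ and $W=\max|w|$. Numbers are encoded in
binary, and $\lambda$ is part of the input unless it is said to be fixed.

The \emph{length} $|\rho|$ of a walk $\rho$ is its number of edges. A
\emph{play} is an infinite walk $\pi=v_0v_1\dots$, starting at $v_I$ unless
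stated otherwise, and $\pi[i..]=v_iv_{i+1}\dots$. A \emph{strategy} maps each
finite walk ending in a vertex of its player to a successor of that vertex. It
is \emph{positional} if it depends only on the last vertex.

\subparagraph{Discounted-sum.}
The value of a finite or infinite walk is
$\Val(v_0v_1\dots)=\sum_i\lambda^iw(v_i,v_{i+1})$. We write
$\Val^v(\sigma,\tau)$ for the value of the play from $v$ produced by strategies
$\sigma$ of Eve and $\tau$ of Adam, and omit $v$ when it is $v_I$. The
\emph{antagonistic} and \emph{co-operative} values are
\[
 \aVal^v=\sup_\sigma\inf_\tau\Val^v(\sigma,\tau),\qquad
 \cVal^v=\sup_\sigma\sup_\tau\Val^v(\sigma,\tau).
\]
They satisfy the usual optimality equations, are attained from all vertices
simultaneously by positional strategies, and have polynomial bit
length~\cite{zp96}. Classical methods compute $\cVal$ in polynomial time, and
$\aVal$ in time polynomial in the input size and $1/(1-\lambda)$
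(see~\cite[Sect.~2]{hpr16}). For binary $\lambda$ we use the following recent
result, whose proof builds on a search procedure due to OpenAI.

\begin{lemma}[Lu, Xiao and Fang {\cite[Theorem~2]{lxf26}}]\label{lem:solver}
Optimal positional strategies in a discounted-sum game, and hence all values
$\aVal^v$, are computable in polynomial time, with $\lambda$ part of the input.
\end{lemma}

We apply it once, to the input game. Without it, parts (a) and (b) of
Theorem~\ref{thm:main} hold when the antagonistic values are supplied with the
input, and all our other results are unaffected.

\subparagraph{Regret.}
Given a class of strategies $\tau$ of Adam, put
\[
 \opt(\tau)=\sup_{\sigma'}\Val(\sigma',\tau),\qquad
 \reg(\sigma)=\sup_\tau\bigl(\opt(\tau)-\Val(\sigma,\tau)\bigr),\qquad
 \Reg(G)=\inf_\sigma\reg(\sigma).
\]
The class is the one named in the title of the current section. The threshold
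problem asks whether $\Reg(G)\lhd r$, for given $r\in\mathbb Q$ and
${\lhd}\in\{<,\le\}$. The infimum is always attained. Indeed, Eve's strategies
form a compact space, and two strategies that agree for $t$ steps have regrets
within $2W\lambda^t/(1-\lambda)$ of each other.

\subparagraph{Sparse polynomials.}
A \emph{sparse polynomial} $f=\sum_ia_iX^{e_i}$ is given by its rational
coefficients and its exponents, all in binary. The problem \Sign{} asks for the
sign of $f(\lambda)$, given $f$ and a rational $\lambda\in(0,1)$. By repeated
squaring it reduces to \cc{PosSLP}, which lies in the counting hierarchy and so
in \cc{PSPACE}~\cite{abkm09}.

Approximating $f(\lambda)$ is easy. Repeated squaring with all numbers rounded
down to $q$ binary places computes $\lambda^e$ with error at most
$2e\cdot2^{-q}$. Thus $f(\lambda)$ can be computed up to $2^{-p}$ in time
polynomial in the input size and $p$.

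\section{Regret against all strategies of Adam}\label{sec:any}

The strategies produced by our algorithms consist of two positional strategies
and one switching time per vertex, written in binary.

\begin{theorem}\label{thm:main}
Against all strategies of Adam, the following hold.
\begin{enumerate}
\item[(a)] Given $p\in\mathbb N$, a rational $x$ and a strategy $\sigma$ with
$x\le\Reg(G)\le\reg(\sigma)\le x+2^{-p}$ are computable in time polynomial in
the input size and $p$.
\item[(b)] With an oracle for \Sign, a strategy of minimal regret and a sparse
polynomial $f$ with at most $n+2$ terms and $f(\lambda)=\Reg(G)$ are computable
in polynomial time. Hence the strict and non-strict threshold problems are in
$\cc{PTIME}^{\cc{PosSLP}}$.
\item[(c)] Without an oracle, $\Reg(G)$ and a strategy of minimal regret are
computable in time polynomial in the input size and $1/(1-\lambda)$. Hence, for
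fixed $\lambda$, both threshold problems are in \cc{PTIME}.
\end{enumerate}
\end{theorem}

It is convenient to measure payoffs against the co-operative value. Define the
\emph{loss} of an edge and the \emph{gap} of a vertex by
\[
 d(u,v)=\cVal^u-w(u,v)-\lambda\,\cVal^v\ \ge0,\qquad
 g(v)=\cVal^v-\aVal^v\ \ge0.
\]
The loss of a play $\pi=v_0v_1\dots$ is
$D(\pi)=\sum_i\lambda^id(v_i,v_{i+1})=\cVal^{v_0}-\Val(\pi)$. So Eve has a
positional strategy $\sigma^{\mathsf{wc}}$ that ensures $D\le g(v)$ from every
$v$, and Adam can ensure $D\ge g(v)$. The gap $g(u)$ is the minimum of
$d(u,v)+\lambda g(v)$ over the successors $v$ if $u\in V_\exists$, and the
maximum otherwise.

For $u\in V_\exists$, fix a successor $o(u)$ with $d(u,o(u))=0$, and let
\[
 h(u,v)=\min\{d(u,v'):(u,v')\in E,\ v'\ne v\}.
\]
The \emph{local regret} of $\pi$ at a position $i$ with $v_i\in V_\exists$ is
$\lambda^i\bigl(D(\pi[i..])-h(v_i,v_{i+1})\bigr)$.

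\begin{lemma}[from \cite{hpr16}]\label{lem:local}
The regret of $\sigma$ is the supremum of $0$ and all local regrets of plays
consistent with $\sigma$.
\end{lemma}
\begin{proof}
Let $\pi$ be the outcome of $\sigma$ and $\tau$. A different outcome of $\tau$
leaves $\pi$ at some $v_i\in V_\exists$, and from there its loss is at least
$h(v_i,v_{i+1})$. So its value exceeds that of $\pi$ by at most the local regret
at $i$. Conversely, given $\pi$ and $i$, Adam can follow $\pi$ and co-operate
optimally after a deviation at $i$. The best such deviation gains exactly the
local regret.
\end{proof}

\subparagraph{Deciding 0-regret.}
From now on we assume that $d$, $g$, $h$, $o$ and $\sigma^{\mathsf{wc}}$ have
been computed.

\begin{lemma}[from \cite{hpr16}]\label{lem:zero}
In polynomial time one can find either a positional strategy of regret $0$, or a
rational $r_0>0$ with $\Reg(G)\ge r_0$.
\end{lemma}
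\begin{proof}
Call an edge $(u,v)$ with $u\in V_\exists$ \emph{bad} if
$d(u,v)+\lambda g(v)-h(u,v)>0$, and solve the safety game in which Eve must
avoid bad edges. If Adam wins, he can force a bad edge $(u,v)$ within $n$ steps
and then a loss of at least $g(v)$. We may then take for $r_0$ the least of
these positive differences, multiplied by $\lambda^n$.

Otherwise Eve avoids bad edges with a positional strategy. Each edge $(u,v)$
she uses satisfies $d(u,v)+\lambda g(v)\le d(u,v')$ for all successors
$v'\ne v$, so it attains the minimum $g(u)$. Every consistent play therefore
satisfies $d(v_j,v_{j+1})+\lambda g(v_{j+1})\le g(v_j)$ for all $j$. This gives
$D(\pi[i+1..])\le g(v_{i+1})$, and no local regret is positive.
\end{proof}

\subparagraph{Deciding r-regret.}
A \emph{deadline function} is a map $T:V\to\mathbb N$. The strategy $\sigma_T$
follows $o$ until the first position $s$ with $s\ge T(v_s)$, and follows
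$\sigma^{\mathsf{wc}}$ from position $s$ on. We call $v_0\dots v_s$ a
\emph{$T$-path}. That is, a $T$-path is a walk from $v_I$ with $s\ge T(v_s)$
such that, for all $j<s$, we have $j<T(v_j)$, and $v_{j+1}=o(v_j)$ if
$v_j\in V_\exists$. Put
\[
 S(T)=\max_{v\in V}\lambda^{T(v)}g(v),\qquad
 S^-(T)=\min_{v:\,T(v)>0}\lambda^{T(v)-1}g(v),
\]
where $\min\emptyset=\infty$. Let $H(T)$ be the maximum of $0$ and of
\begin{equation}\label{eq:H}
 \sum_{j=i}^{s-1}\lambda^jd(v_j,v_{j+1})+\lambda^sg(v_s)
 -\lambda^ih(v_i,v_{i+1})
\end{equation}
over all $T$-paths $v_0\dots v_s$ and all $i<s$ with $v_i\in V_\exists$. As in
Example~\ref{ex:wait}, there are two sources of regret: $S$ accounts for giving
up, and $H$ for having waited.

\begin{lemma}\label{lem:sandwich}
For every deadline function $T$,
\[
 \min\{S^-(T),H(T)\}\ \le\ \Reg(G)\ \le\ \reg(\sigma_T)\ \le\
 \max\{S(T),H(T)\}.
\]
\end{lemma}
\begin{proof}
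Let $\pi$ be consistent with $\sigma_T$, and let $v_0\dots v_s$ be its $T$-path.
Then $D(\pi[s..])\le g(v_s)$. So the local regret at $i<s$ is at
most~\eqref{eq:H}. As losses are non-negative, the local regret at $i\ge s$ is
at most
\[
 \lambda^iD(\pi[i..])\le\lambda^sD(\pi[s..])\le\lambda^sg(v_s)\le S(T).
\]
Lemma~\ref{lem:local} gives the last inequality of the statement.

For the first, let $\sigma$ be any strategy with $\reg(\sigma)<S^-(T)$. Suppose
that, on a consistent play, $\sigma$ moves from $v_j$ to some $u\ne o(v_j)$ at a
position $j<T(v_j)$. Then $h(v_j,u)=0$, and Adam can ensure
$D(\pi[j..])\ge g(v_j)$. The local regret is then at least
$\lambda^jg(v_j)\ge S^-(T)$, a contradiction. Hence every $T$-path is consistent
with $\sigma$. Adam can extend it so that $D(\pi[s..])\ge g(v_s)$, which shows
$\reg(\sigma)\ge H(T)$.
\end{proof}

\begin{corollary}\label{cor:threshold}
Let $r>0$, ${\lhd}\in\{<,\le\}$ and
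$T(v)=\min\{t\in\mathbb N:\lambda^tg(v)\lhd r\}$. Then $\Reg(G)\lhd r$ if and
only if $H(T)\lhd r$. In that case $\reg(\sigma_T)\lhd r$.
\end{corollary}
\begin{proof}
The relation $S(T)\lhd r$ holds and $S^-(T)\lhd r$ fails. Apply
Lemma~\ref{lem:sandwich}.
\end{proof}

It remains to compute $H(T)$, although $T$-paths may be exponentially long. The
next lemma is, up to its constants, \cite[Lemma~5]{cpv19}. We prove it in
Appendix~\ref{app:walks}.

\begin{lemma}\label{lem:walks}
In a weighted graph with $N$ vertices, suppose there is a walk of length
$k\ge N^4$ from $u$ to $v$. Then some such walk of maximal value has the form
$\alpha\beta^j\gamma$, where $\beta$ is a closed walk, $1\le|\beta|\le N$ and
$|\alpha|,|\gamma|\le2N^2$.
\end{lemma}

The value of such a walk is
\begin{equation}\label{eq:pump}
 \Val(\alpha\beta^j\gamma)=\Val(\alpha\beta^\omega)
 +\lambda^{|\alpha|+j|\beta|}\bigl(\Val(\gamma)-\Val(\beta^\omega)\bigr).
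\end{equation}

\begin{corollary}\label{cor:list}
Given a weighted graph, vertices $u,v$, and $k$ in binary, one can compute in
polynomial time a list of rational pairs $(A,B)$ such that the maximal value of
a walk of length $k$ from $u$ to $v$ is the maximum of $A+B\lambda^k$ over the
list. The list is empty if there is no such walk.
\end{corollary}
\begin{proof}
Optimal walks of polynomial length are found by dynamic programming, which
settles $k<N^4$. Otherwise, enumerate the first vertex of $\beta$ and all
lengths $|\alpha|,|\beta|,|\gamma|$ allowed by Lemma~\ref{lem:walks} for which
$k-|\alpha|-|\gamma|$ is a non-negative multiple of $|\beta|$. For each choice,
take $\alpha,\beta,\gamma$ optimal for their lengths and endpoints, if they
exist. Since $|\alpha|+j|\beta|=k-|\gamma|$, equation~\eqref{eq:pump} has the
form $A+B\lambda^k$ with $A,B$ of polynomial bit length.
\end{proof}

\begin{lemma}\label{lem:H}
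Given $T$ in binary, $H(T)$ can be computed up to $2^{-p}$ in time polynomial in
the input size and $p$. With an oracle for \Sign, one can compute in polynomial
time a sparse polynomial $f$ with at most $n+2$ terms and $f(\lambda)=H(T)$.
Both $f$ and all queries have degree at most $1+\max T$.
\end{lemma}
\begin{proof}
The \emph{allowed} successors of $v$ are $o(v)$ if $v\in V_\exists$, and all its
successors otherwise. For $t\in\mathbb N$, define a weighted graph $K_t$ on
$(V\times\{0,1\})\cup\{\bot\}$. It has a loop of weight $0$ on $\bot$, and the
following edges for each $v\in V$.
\begin{itemize}
\item If $t<T(v)$: for each allowed successor $u$, an edge $(v,0)\to(u,0)$ of
weight $0$ and an edge $(v,1)\to(u,1)$ of weight $d(v,u)$. If moreover
$v\in V_\exists$, an edge $(v,0)\to(o(v),1)$ of weight $-h(v,o(v))$.
\item If $t\ge T(v)$: an edge $(v,0)\to\bot$ of weight $0$ and an edge
$(v,1)\to\bot$ of weight $g(v)$.
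\end{itemize}
Consider the walks of length $1+\max T$ from $(v_I,0)$ whose edge at time $t$
belongs to $K_t$. They all end in $\bot$. Each describes a $T$-path with at most
one marked position $i<s$ of Eve, the one at which the second component changes,
and all such marked $T$-paths occur. The value of the walk is $0$ if no position
is marked. Otherwise it is~\eqref{eq:H}, because $d(v_i,o(v_i))=0$. So $H(T)$ is
the maximal value of these walks.

Let $0=t_0<\dots<t_q$ be the elements of $\{0,1+\max T\}\cup T(V)$, so that
$q\le n+1$. The graph $K_t$ is constant for $t_i\le t<t_{i+1}$. Build an acyclic
multigraph with layers $0,\dots,q$, each a copy of the vertex set of $K_0$. For
vertices $x,y$, apply Corollary~\ref{cor:list} to $K_{t_i}$ with
$k=t_{i+1}-t_i$. For each pair $(A,B)$ obtained, add an edge labelled
$A\lambda^{t_i}+B\lambda^{t_{i+1}}$ from $x$ in layer $i$ to $y$ in layer $i+1$.
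The multigraph has polynomial size, and $H(T)$ is the largest sum of labels
along a path from $(v_I,0)$ in layer $0$ to $\bot$ in layer $q$.

We find this sum by dynamic programming over the layers. For the approximation,
first round each label to within $2^{-p}/(n+1)$. For the exact value, keep each
partial sum as a polynomial in $\lambda$ with exponents among $t_0,\dots,t_q$,
and compare partial sums with the oracle. A partial sum involves at most $q$
labels, so its coefficients have polynomial bit length.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\bar g=\max_vg(v)$. For $T\equiv0$, Lemma~\ref{lem:sandwich} gives
$\reg(\sigma_T)\le\bar g$, so we may assume $\bar g>0$. All bounds on deadlines
below follow from $\lambda^t\le e^{-t(1-\lambda)}$.

\emph{(a)} Let $\varepsilon=2^{-p-1}$ and let $r\ge0$ be rational. To
\emph{test} a number $y$, approximate it within $\varepsilon/2$ and compare the
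result with $r+\varepsilon/2$. This certifies either $y>r$ or
$y\le r+\varepsilon$.

Choose an integer $\bar t\ge1$ of polynomial bit length with
$\lambda^{\bar t}\bar g\le\varepsilon$. For each $v$, test $g(v)$, and set
$T(v)=0$ if the test certifies $g(v)\le r+\varepsilon$. Otherwise bisect
$[0,\bar t]$ by testing numbers $\lambda^tg(v)$. We maintain
$\lambda^tg(v)>r$ at the left end and $\lambda^tg(v)\le r+\varepsilon$ at the
right end. When the ends are adjacent, let $T(v)$ be the right one. We obtain
$S^-(T)>r$ and $S(T)\le r+\varepsilon$. Now test $H(T)$, using
Lemma~\ref{lem:H}. By Lemma~\ref{lem:sandwich}, we learn either that
$\Reg(G)>r$ or that $\reg(\sigma_T)\le r+\varepsilon$.

We use this procedure in a bisection over the multiples $r$ of $\varepsilon$. We
maintain integers $j<j'$ with $\Reg(G)>j\varepsilon$, together with a strategy
of regret at most $(j'+1)\varepsilon$. Initially $j=-1$,
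$j'=\lceil\bar g/\varepsilon\rceil$ and $T\equiv0$. After polynomially many
steps $j'=j+1$, and we return $x=j\varepsilon$ and the current strategy.

\emph{(b)} First consider a threshold $r=c\lambda^t$, with $c>0$ rational and
$t$ in binary. The deadlines of Corollary~\ref{cor:threshold} are at most
\begin{equation}\label{eq:degree}
 t+1+\frac{\max\{0,\ln(\bar g/c)\}}{1-\lambda}.
\end{equation}
They can be found by binary search with the oracle. By Lemma~\ref{lem:H} and one
more query, we can then decide $\Reg(G)<r$ in polynomial time.

Now apply Lemma~\ref{lem:zero}. If it returns a strategy of regret $0$, we are
done. Otherwise the numbers
\[
 T^*(v)=\min\{t:\lambda^tg(v)\le\Reg(G)\}
\]
are at most $1+\ln(\bar g/r_0)/(1-\lambda)$. If $g(v)=0$ then $T^*(v)=0$. If
$g(v)>0$, we find $T^*(v)$ by binary search, deciding
$\Reg(G)<g(v)\lambda^t$ as above. We have $S(T^*)\le\Reg(G)$ by definition, and
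$H(T^*)\le\Reg(G)$ by Corollary~\ref{cor:threshold} with $r=\Reg(G)$.
Lemma~\ref{lem:sandwich} therefore gives
\[
 \Reg(G)=\reg(\sigma_{T^*})=\max\{S(T^*),H(T^*)\}.
\]
Lemma~\ref{lem:H} and $n$ further comparisons yield $f$. A last query compares
$f(\lambda)$ with any given rational threshold.

\emph{(c)} The numbers $r_0$ and $g(v)$ have polynomial bit length.
By~\eqref{eq:degree} and the bound on $T^*$, every polynomial occurring in (b)
has degree at most $P/(1-\lambda)$, with $P$ polynomial in the input size. We
can thus evaluate all of them in exact rational arithmetic within the claimed
time. The antagonistic values are computable within that time without
Lemma~\ref{lem:solver}.
\end{proof}

By doubling $p$ in part (a), we can also decide any instance with
$\Reg(G)\ne r$ without an oracle. The time is polynomial in the input size and
in the number of bits needed to separate $\Reg(G)$ from $r$.

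\subparagraph{Lower bound.}
The instances that remain, where $\Reg(G)$ is extremely close to $r$, encode a
question about numbers. Call an instance $(f,\lambda)$ of \Sign{} \emph{short}
if $(\deg f+2)(1-\lambda)\le1/3$. Its degree can still be exponential in its
size. The following is proved in Appendix~\ref{app:sign}.

\begin{theorem}\label{thm:sign}
Let $(f,\lambda)$ be short. If $f=b-\sum_ia_iX^{e_i}$ with all $a_i\ge0$, one can
construct in polynomial time a game $G$ with discount factor $\lambda$ and a
rational $\eta>0$ such that, against all strategies of Adam,
\[
 \Reg(G)=1+\eta f(\lambda).
\]
For coefficients of arbitrary signs, one can construct in polynomial time two
such games and $\eta>0$ with $\Reg(G_1)-\Reg(G_2)=\eta f(\lambda)$.
\end{theorem}

Thus a polynomial-time algorithm for the exact threshold problem would compare
$a_1\lambda^{e_1}+a_2\lambda^{e_2}$ with $b$ on short instances with
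$a_1,a_2>0$. We know of no such algorithm. The theorem also explains the form of
the output in Theorem~\ref{thm:main}(b): for $\lambda=1-2^{-s}$ and
$f=-X^{2^{s-2}}$, with $s\ge5$, the regret value has exponentially many bits as
a fraction.

\section{Regret against positional strategies of Adam}\label{sec:pos}

\begin{theorem}\label{thm:pos}
Against positional strategies of Adam, the strict and non-strict threshold
problems are in \cc{PSPACE}, with $\lambda$ part of the input. They are
\cc{PSPACE}-hard for all fixed rationals $\lambda\in(0,1)$ and $r>0$.
\end{theorem}

\subparagraph{Deciding r-regret.}
As in~\cite{hpr16}, we record the choices that Adam has revealed. He reveals at
most $n$ of them, and Lemma~\ref{lem:walks} lets us jump from one to the next.

\begin{proof}[Proof of the upper bound]
A \emph{stage} is a tuple $(v,\kappa,t,x)$, where $v\in V$, $\kappa$ is a
partial positional strategy of Adam, and $x$ is the value of some walk of length
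$t$. It is \emph{winning} if Eve has a strategy $\sigma$ such that
\[
 \opt(\tau)-x-\lambda^t\Val^v(\sigma,\tau)\lhd r
 \qquad\text{for all positional }\tau\supseteq\kappa.
\]
There are finitely many positional strategies, so $\Reg(G)\lhd r$ if and only if
$(v_I,\emptyset,0,0)$ is winning.

Call a vertex of Adam \emph{fresh} if $\kappa$ is undefined on it. Let
$G_\kappa$ consist of Eve's edges and the edges chosen by $\kappa$. A strategy of
Eve determines one maximal walk from $v$ in $G_\kappa$, which is infinite or
ends in a fresh vertex. So a stage is winning if and only if one of the
following holds.
\begin{enumerate}
\item[(A)] Some infinite walk $\pi$ from $v$ in $G_\kappa$ satisfies
$\opt(\tau)-x-\lambda^t\Val(\pi)\lhd r$ for all $\tau\supseteq\kappa$.
\item[(B)] For some walk $\rho$ in $G_\kappa$ from $v$ to a fresh vertex $u$,
and all successors $u'$ of $u$, the stage
$\bigl(u',\ \kappa\cup\{u\mapsto u'\},\ t+|\rho|+1,\
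x+\lambda^t\Val(\rho u')\bigr)$ is winning.
\end{enumerate}
Larger values only help Eve. In (A) we may thus take $\pi$ of maximal value, and
hence a lasso with at most $n$ edges. In (B) we may take $\rho$ optimal for its
length and endpoints. Then $|\rho|<n^4$, or $\rho=\alpha\beta^j\gamma$ as in
Lemma~\ref{lem:walks}.

We next bound $j$. Fix winning strategies for the successor stages. For
$\tau\supseteq\kappa$, let $y_\tau$ be the value of the part of the resulting
play that starts with $\gamma$. Replace $j$ by $j'$ and keep those strategies.
By~\eqref{eq:pump}, the requirement for $\tau$ becomes
$A_\tau+\lambda^{j'|\beta|}B_\tau\lhd0$, where
\[
 A_\tau=\opt(\tau)-r-x-\lambda^t\Val(\alpha\beta^\omega),\qquad
 B_\tau=\lambda^{t+|\alpha|}\bigl(\Val(\beta^\omega)-y_\tau\bigr)
\]
do not depend on $j'$. The number $\opt(\tau)$ is a co-operative value of a
subgraph of $G$, so it has polynomial bit length. Hence there is a $P$,
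polynomial in the input size, such that $A_\tau$ is a rational with denominator
at most $2^{(t+1)P}$ and $|B_\tau|\le2W/(1-\lambda)<2^P$.

Let $J=\lceil(t+2)P/(1-\lambda)\rceil$. For $j'\ge J$ we have
$\lambda^{j'|\beta|}|B_\tau|<2^{-(t+1)P}$. So the sign of
$A_\tau+\lambda^{j'|\beta|}B_\tau$ is that of $A_\tau$ if $A_\tau\ne0$, and that
of $B_\tau$ otherwise. It is the same for all $j'\ge J$, and we may therefore
assume $j\le J$.

An alternating machine now follows (A) and (B). It guesses $\pi$ or $\rho$
existentially, with $j\le J$ in binary, and chooses $\tau$ or $u'$ universally.
Case (B) occurs at most $n$ times, and each time $t+2$ grows by a factor at most
exponential in the input size. So $t$ has polynomial bit length throughout.
By~\eqref{eq:pump}, $x$ can be stored as a sparse polynomial in $\lambda$ of
polynomial size. Every branch takes polynomial time and ends with one instance
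of \Sign. A depth-first evaluation of the computation tree uses polynomial
space.
\end{proof}

\subparagraph{Lower bound.}
The reduction from quantified Boolean formulas in~\cite{hpr16} needs a discount
factor that tends to $1$. We keep its principle: Eve inspects the clauses that
contain the chosen literals, and so forces Adam to commit himself there. We add
long delays, so that a fixed discount factor makes every unintended route to a
reward unattractive. The details are in Appendix~\ref{app:pos}.

\section{Playing against word strategies of Adam}\label{sec:word}

Following~\cite{hpr16}, we present this game as a nondeterministic weighted
automaton $\Gamma$ in which every state has a transition on every letter. Adam
fixes an infinite word. Eve receives it letter by letter and builds a run. Her
regret on the word is the value of the best run on it minus the value of her own
run.

\begin{theorem}\label{thm:word}
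For all fixed rationals $\lambda\in(0,1)$ and $r>0$, deciding
$\Reg(\Gamma)\le r$ against word strategies is \cc{EXPTIME}-hard. It is
\cc{EXPTIME}-complete if $1/\lambda$ is an integer.
\end{theorem}

Membership in \cc{EXPTIME} for integral $1/\lambda$ is proved
in~\cite[Sect.~5]{hpr16}. For hardness, we give the alternative runs a head
start of exactly $r$. Any further gain, however late, then exceeds the
threshold, and the discount factor no longer matters. This lets us simulate
safety games with imperfect information (Appendix~\ref{app:word}).

\appendix

\section{Missing proofs from Section~\ref{sec:any}}

\subsection{Proof of Lemma~\ref{lem:walks}}\label{app:walks}

Order the vertices, and let $v_0\dots v_k$ be the lexicographically least walk of
maximal value among those of length $k$ from $u$ to $v$. Each of its factors is
the lexicographically least optimal walk for its own length and endpoints, as
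otherwise we could replace it. So two factors with the same length and endpoints
are equal.

For $p\ge1$ let $I_p=\{i:0\le i\le k-p,\ v_i=v_{i+p}\}$. If $i<i'$ belong to
$I_p$, the factors $v_i\dots v_{i'}$ and $v_{i+p}\dots v_{i'+p}$ have the same
length and endpoints, so they are equal. Hence \emph{every $I_p$ is an
interval}.

For each $0\le s<N^3$, some vertex occurs twice among $v_{sN},\dots,v_{sN+N}$.
Thus $I_1\cup\dots\cup I_N$ meets each of the $N^3$ disjoint intervals
$[sN,sN+N-1]$. So some $I_\ell=[a,b]$ with $\ell\le N$ has at least $N^2$
elements. The factor $v_a\dots v_{b+\ell}$ has period $\ell$.

Suppose $a>N\ell$. Two of the positions $a-1-s\ell$, for $0\le s\le N$, carry
the same vertex. So for some $1\le c\le N$, the interval $I_{c\ell}$ contains a
number less than $a$. It also contains $a$, because $a+c\ell\le b+\ell$.
Therefore it contains $a-1$, and
\[
 v_{a-1}=v_{a-1+c\ell}=v_{a-1+\ell}.
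\]
This contradicts $a-1\notin I_\ell$. Hence $a\le N\ell$. The same argument
applied to the reversed sequence gives $k-(b+\ell)\le N\ell$.

Take $\alpha=v_0\dots v_a$ and $\beta=v_a\dots v_{a+\ell}$, with $j$ maximal such
that $a+j\ell\le b+\ell$. The remainder $\gamma$ has length less than
$\ell+N\ell\le2N^2$. \qed

\subsection{Proof of Theorem~\ref{thm:sign}}\label{app:sign}

\paragraph{Parameters.}
Let $\mu=\lambda^2$ and $\theta=(1-\mu)/4$. Take any rational $\eta>0$ with
$\eta(|b|+\sum_ia_i)<\theta$. Write each $\lambda^e$ as
$\lambda^{e\bmod2}\mu^{\lfloor e/2\rfloor}$, merge equal powers of $\mu$,
multiply by $\eta$ and rename the coefficients. Adding a zero term if the sum is
empty, we get
\[
 R:=1+\eta f(\lambda)=1+b-\sum_{i=1}^ka_i\mu^{m_i},
\]
with $k\ge1$, $0\le m_1<\dots<m_k$, $a_i\ge0$ and $|b|+\sum_ia_i<\theta$. Thus
$|R-1|<\theta$. As the instance is short, Bernoulli's inequality gives
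$\mu^{m_k+1}\ge2/3$. In particular $\theta\le1/12$.

By approximating $\mu^{m_i}$, compute in polynomial time rationals $c_i$ with
$1+\theta<\mu^{m_i}c_i<1+2\theta$. Then
\[
 \mu^{m_i+1}c_i<(1-4\theta)(1+2\theta)<1-\theta.
\]
So $\mu^{-m_i}<c_i<\mu^{-m_i-1}$, which gives $1<c_1<\dots<c_k<3/2$. Put
$L=1+b+c_1$. Then $L>23/12$ and $L-c_k>5/12$.

\paragraph{The game.}
Eve owns $u_1,\dots,u_k$, and $u_1$ is initial. Adam owns $p_1,\dots,p_k$ and
two vertices $z,z'$, each with only a loop of weight $0$. The other edges have
the following \emph{costs}, the weight being minus the cost:
\[
\begin{array}{ll@{\qquad}ll}
 u_i\to p_i: & 0,   & p_i\to u_i: & (1-\mu)L/\lambda,\\
 u_i\to z:   & c_i, & p_i\to u_{i+1}: & ((1-\mu)L-a_i)/\lambda\quad(i<k),\\
 p_i\to z:   & 0,   & p_k\to z': & (L-a_k)/\lambda.
\end{array}
\]
All costs are non-negative, since $(1-\mu)L=4\theta L>a_i$, and every vertex
starts a play of cost $0$. So $\cVal\equiv0$ and the losses equal the costs. In
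particular $h(u_i,p_i)=c_i$ and $h(u_i,z)=0$. We say that Eve \emph{quits} when
she moves to $z$.

\emph{Round} $s$ consists of positions $2s$ and $2s+1$. If it ends with a move
to a vertex of Eve, it contributes $\mu^s(1-\mu)L$ to the loss, less $a_i\mu^s$
if that move is $p_i\to u_{i+1}$. Summing these contributions gives three facts.
\begin{enumerate}
\item[(i)] A play that reaches $z'$, and leaves each $p_i$ for the last time in
round $s_i$, has loss $L-\sum_ia_i\mu^{s_i}$.
\item[(ii)] A play that enters $z$ in round $s$ has loss at most
$L-\mu^s(L-c_k)$.
\item[(iii)] Every play from any $u_i$ has loss at most $L$.
\end{enumerate}

\paragraph{The regret is at least $R$.}
Consider any strategy of Eve. If on some consistent play she quits at $u_i$ in a
round $s\le m_i$, the local regret there is $\mu^sc_i>1+\theta>R$. Otherwise the
play in (i) with $s_i=m_i$ for all $i$ is consistent with her strategy. Its
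local regret at position $0$ is $L-\sum_ia_i\mu^{m_i}-c_1=R$.

\paragraph{The regret is at most $R$.}
Let Eve quit at $u_i$ exactly in the rounds $s>m_i$. When she quits, the local
regret is $\mu^sc_i<1-\theta<R$. When she continues in a round $s\ge1$, by (iii)
it is at most
\[
 \mu(L-c_1)<(1-4\theta)(1+\theta)<1-\theta<R.
\]
At position $0$ it is $D(\pi)-c_1$. If $\pi$ reaches $z'$, then $s_i\le m_i$ for
all $i$, and (i) gives $D(\pi)-c_1\le R$. Otherwise $\pi$ enters $z$ by round
$m_k+1$, and (ii) gives
\[
 D(\pi)\le L-\tfrac23\cdot\tfrac5{12}<L-\theta<R+c_1.
\]
By Lemma~\ref{lem:local}, $\Reg(G)=R$.

\paragraph{Arbitrary signs.}
Write $f=f_1-f_2$, where $f_1$ and $f_2$ have non-negative coefficients and
degree at most $\deg f$. Apply the construction to $-f_2$ and to $-f_1$ with the
same $\eta$, and call the resulting games $G_1$ and $G_2$. \qed

\section{Missing proof from Section~\ref{sec:pos}}\label{app:pos}

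We prove the lower bound of Theorem~\ref{thm:pos}. Take a quantified Boolean
formula whose matrix is a non-empty conjunction of clauses of three literals
each. Deciding its truth is \cc{PSPACE}-complete. We build a game with
$\Reg(G)\le1$ if the formula is true, and $\Reg(G)\ge3/2$ if it is false.
Multiplying all weights by $4r/5$ then proves the claim for both $<$ and $\le$.

\paragraph{The game.}
Fix a constant $\Delta$ with $\lambda^{\Delta-7}\le1/4$. A \emph{delay} is a path
of $\Delta$ edges whose inner vertices are new and have one successor each. A
\emph{terminal edge} leads to a new vertex that has only a loop. All weights not
specified are $0$.
\begin{itemize}
\item For the $s$-th literal of clause $j$, Adam has a vertex $q_{j,s}$, called a
\emph{door}, with two edges, \emph{open} and \emph{shut}. The open edge leads to
a vertex $q'_{j,s}$ of Eve, which has a terminal \emph{exit} edge. If $s<3$,
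then $q'_{j,s}$ also has an edge to $q_{j,s+1}$. If $s=3$, it also has a
terminal \emph{prize} edge of weight $\lambda^{-7}$.
\item The \emph{spine} has a choice vertex for each variable, in the order of
quantification. It belongs to Eve if the variable is existential, and to Adam
otherwise. Two branches, one per literal of the variable, lead from it to the
next choice vertex, or to a final vertex after the last variable. The branch of
a literal passes through the doors of all its occurrences. It leaves each door
by the shut edge, which starts a delay. The two branches are padded with new
vertices to the same length, at least $2$.
\item Eve owns $v_I$. It has a delay to the first choice vertex, and an edge to
a vertex $y$ of Adam. From $y$ there are edges to all $q_{j,1}$, and a terminal
edge of weight $-2/\lambda$.
\item All walks from $v_I$ along the spine to its final vertex have the same
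length $\ell$. The final vertex has a single, terminal edge, of weight
$-\lambda^{-\ell}/2$.
\end{itemize}
The construction takes polynomial time.

A play has positive value only if it takes a prize edge. If it does so after a
delay, its value is at most $1/4$. If it does so without a delay, it goes from
$y$ through the three open doors of one clause, and its value is $1$. So
$\opt(\tau)=1$ if $\tau$ moves from $y$ to a clause whose three doors it opens,
and $\opt(\tau)\le1/4$ otherwise. Moreover $\opt(\tau)\ge-1/2$ for every $\tau$,
as Eve can follow the spine and exit at the first open door.

\paragraph{True formulas.}
Eve enters the spine, follows a winning strategy for the formula, and exits at
the first open door. If she exits, she gets $0$ and her regret is at most $1$.
Otherwise she gets $-1/2$. In that case every clause contains a chosen literal,
so every clause has a shut door. Then $\opt(\tau)\le1/4$, and her regret is at
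most $3/4$.

\paragraph{False formulas.}
Fix a strategy of Eve. If it moves to $y$, Adam takes the terminal edge. She
gets $-2$, and her regret is at least $3/2$. If it enters the spine, let Adam
follow a winning strategy for the formula and shut every door visited. The
resulting play has value $-1/2$. It repeats no vertex before its terminal edge,
and it visits neither $y$ nor any door of some falsified clause $j$. So it is
consistent with a positional $\tau$ that moves from $y$ to $q_{j,1}$ and opens
the doors of clause $j$. Then $\opt(\tau)=1$, and her regret is at least $3/2$.
\qed

\section{Missing proof from Section~\ref{sec:word}}\label{app:word}

We prove the lower bound of Theorem~\ref{thm:word}. By scaling the weights we
may assume $r=1$.

A safety game with imperfect information has finite sets $Q$ of states, $\Sigma$
of actions and $O$ of observations, transitions
$\delta\subseteq Q\times\Sigma\times O\times Q$, bad states $F\subseteq Q$, and
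an initial state $s_0\notin F$. A strategy $\varphi:O^*\to\Sigma$ \emph{wins} if
no path from $s_0$, with transitions $(s_i,a_i,o_i,s_{i+1})\in\delta$ and
$a_i=\varphi(o_0\dots o_{i-1})$, reaches $F$. Deciding whether a winning
strategy exists is \cc{EXPTIME}-complete~\cite{bd08}. (We label each transition
with the observation of its target.)

\paragraph{The automaton.}
The alphabet is $(\Sigma\times O)\cup\{\#\}$. The states are an initial state
$q_I$, a state $\bot$ with loops of weight $0$ on all letters, and the elements
of the disjoint sets $\Sigma$ and $Q$.
\begin{itemize}
\item From $q_I$, every letter leads to each $a\in\Sigma$ with weight $0$, and to
$s_0$ with weight $1$.
\item From $a\in\Sigma$, a letter $(a,o)$ leads to each state of $\Sigma$ with
weight $0$. Any other letter is a \emph{mismatch}, and leads to $\bot$ with
weight $1$.
\item From $s\in Q\setminus F$, a letter $(a,o)$ leads with weight $0$ to $\bot$
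and to each $s'$ with $(s,a,o,s')\in\delta$. The letter $\#$ leads to $\bot$
with weight $-2/\lambda$.
\item From $s\in F$, every letter leads to $\bot$ with weight $1$.
\end{itemize}
The letter $\#$ keeps Eve out of $Q$, like the letter \emph{bail} in the initial
gadget of~\cite{hpr16}.

\paragraph{From a winning strategy to regret at most $1$.}
Suppose $\varphi$ wins. Eve moves into $\Sigma$ on the first letter, which has
position $0$. After the further letters $(a_0,o_0)\dots(a_{i-1},o_{i-1})$, if
there has been no mismatch, she is in state $\varphi(o_0\dots o_{i-1})$. Her
value is $\lambda^t$ if a mismatch occurs at position $t$, and $0$ if none
occurs.

Every run that avoids $F$ has value at most $1$. A run that reaches $F$ after
$i$ transitions of $\delta$ has value $1+\lambda^{i+1}$. As $\varphi$ wins, such
a run exists only if Eve meets a mismatch at a position $t\le i$, and then she
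gets more than $\lambda^{i+1}$. So her regret is at most $1$.

\paragraph{The converse.}
Let $\sigma$ have regret at most $1$, and let the first letter be $\#$. If
$\sigma$ moved to $s_0$, it would get $-1$ on $\#^\omega$, whereas a run through
$\Sigma$ gets $\lambda$. So $\sigma$ moves into $\Sigma$. Define
$\varphi(o_0\dots o_{i-1})$ inductively as the state that $\sigma$ reaches on
$\#(a_0,o_0)\dots(a_{i-1},o_{i-1})$, where $a_j=\varphi(o_0\dots o_{j-1})$.

Suppose some path consistent with $\varphi$ reaches $F$. Take $\#$ followed by
the labels of this path, and continue with arbitrary observations and the
actions prescribed by $\varphi$. On this word $\sigma$ gets $0$, while some run
has value greater than $1$. This is a contradiction, so $\varphi$ wins. \qed

\end{document}
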